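# Long-horizon simulation of Volterra processes with random Fourier features: a scaling limit and a spurious stationary fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

## Abstract

The random Fourier features (RFF) scheme of Zarhali and Langrené replaces the kernel of a stochastic Volterra equation by an average of $M$ random cosines. Its behaviour over long horizons is determined here, in continuous time and for independent frequencies. The kernel is assumed continuous, integrable and positive definite. The diffusion coefficient is Lipschitz and nonzero at the initial value, the drift is absent or reverts linearly to that value, and a mean-square stability condition is imposed.

The scheme is accurate at times $t\ll M$, and no sum of $M$ cosines with positive weights remains accurate beyond a constant multiple of $M$. Around time $M\tau$, its finite-dimensional distributions converge to those of a different equation. This equation contains an additional independent Gaussian process, whose spectrum solves a closed evolution equation in $\tau$. Under sufficiently strong mean reversion, the evolution ends at a wrong equilibrium, so the limits $M\to\infty$ and $t\to\infty$ do not commute. For the stationary fractional Brownian motion (S-fBM) kernel with $H<1/2$, the limit at $\tau>0$ has mean-square regularity $H$ instead of $1/2$. Without drift, the additional process is exactly an S-fBM.

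## 1 Introduction

Stochastic Volterra equations describe systems that depend on their past through a kernel. They are standard models of volatility, where stationary laws and autocorrelations are often read from one long simulated path. We consider

$$X_t=x_0+\int_0^tK(t-s)\big[-\kappa(X_s-x_0)\,ds+\sigma(X_s)\,dW_s\big],\qquad x_0\in\mathbb R,\quad\kappa\ge0,\tag{1}$$

where $W$ is a Brownian motion. For positive definite $K$, Zarhali and Langrené (2026) accelerate the simulation by the random features of Rahimi and Recht (2007). With $v=K(0)$, they replace $K$ by

$$K_M(t)=\frac vM\sum_{m=1}^M\cos(\eta_mt),\tag{2}$$

where the $\eta_m$ are drawn from the spectral density of $K/v$. The cost of $N$ time steps falls from $O(N^2)$ to $O(NM)$. They treat the driftless equation, and their main application is the S-fBM kernel of Wu, Muzy and Bacry (2022).

Their error bounds concern a fixed compact interval and grow exponentially with time. This leaves a natural question: **for how long can $M$ frequencies be used, and which process does the scheme simulate afterwards?** A sum of cosines never decays. At large lags $K_M$ has mean square $v^2/(2M)$, so the remote past contributes a variance of order one once $t$ is of order $M$. This contribution then feeds back through the drift and through $\sigma$.

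Several lines of work are related. Kernel approximations on bounded intervals are studied by Abi Jaber and El Euch (2019), Alfonsi and Kebaier (2024) and Corneille et al. (2026). Long-time behaviour for a fixed kernel is studied by Friesen and Jin (2024) and Gnabeyeu and Pagès (2026).

Cosine sums are also the memory kernels of finite heat baths (Ford, Kac and Mazur, 1965). For random frequencies, Kupferman et al. (2002) prove convergence on bounded intervals and explore long times numerically. The closest approximation result is that of Sandberg, Delvenne and Doyle (2011), who approximate dissipative linear systems by lossless ones with a number of states proportional to the horizon. To our knowledge, the limit at times of order $M$ has not been identified for (1).

Under the assumptions of Section 2.1, we obtain the following results.

- The RFF error is $O(\sqrt{t/M})$ in probability for $t\ll M$. Every sum of $M$ cosines with positive weights has made an error of order one by time $CM$ (Theorem 1).
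- For independent frequencies, we identify the limit around time $M\tau$, with nonlinear $\sigma$. This is the main result (Theorem 2).
- If $\mathrm{Lip}(\sigma)^2K(0)<2\kappa$, we identify the limit for $t\gg M$. It differs from the stationary solution of (1) (Theorem 3).
- For the S-fBM kernel, the limit at positive $\tau$ is rougher than the true solution (Corollary 1). Truncating $K_M$ to the support of $K$ restores accuracy uniformly in time (Proposition 3).

Section 2 states the general results, Section 3 applies them to the S-fBM kernel, and Section 4 concludes. The proofs are in the appendices.

## 2 Long-horizon behaviour of the RFF scheme

### 2.1 Volterra processes

We write $\|\cdot\|$ and $\|\cdot\|_t$ for the norms of $L^2(0,\infty)$ and $L^2(0,t)$. The symbols $\mathbf P,\mathbf E$ refer to the frequencies, which are independent of $W$. The expectation $\mathbb E$ is taken with the frequencies frozen, and $|Z|_2=(\mathbb EZ^2)^{1/2}$. We abbreviate $(g\star U)_t=\int_0^tg(t-s)U_s\,dW_s$.

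**$\mathcal H_1$:** $K$ is even, continuous, integrable and positive definite, with $v=K(0)>0$.

**$\mathcal H_2$:** $\sigma$ is $L$-Lipschitz and $\sigma(x_0)\ne0$.

By $\mathcal H_1$, $K(t)=v\int\cos(\omega t)p(\omega)d\omega$ for an even continuous probability density $p$ vanishing at infinity. The Laplace transform $k(z)=\int_0^\infty e^{-zt}K(t)dt$ has nonnegative real part for $\operatorname{Re}z\ge0$, and $\operatorname{Re}k(i\omega)=\pi vp(\omega)$.

Let $r$ be the continuous solution of $r+\kappa K*r=K$ on $[0,\infty)$, extended by zero to negative times. Its Laplace transform is $\hat r=k/(1+\kappa k)$, so $\|r\|\le\|K\|$. Variation of constants turns (1) into

$$X=x_0+r\star\sigma(X).\tag{3}$$

**$\mathcal H_3$:** $\rho:=L\|r\|<1$.

This is the usual mean-square stability condition. When $\kappa=0$, we have $r=K$.

### 2.2 Cosine sums and quantitative estimates

A *cosine sum* is a kernel $K_M(t)=\sum_{m=1}^Mv_m\cos(\eta_mt)$ with $v_m>0$ and $\eta_m\in\mathbb R$. The *RFF kernel* is (2), with i.i.d. frequencies of density $p$. We define $X^M$, $k_M$ and $r_M$ by replacing $K$ with $K_M$, and call $e_M=r_M-r$ the *echo*.

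The transforms $k_M$ and $k$ have nonnegative real parts. Since an analytic multiplier bounded by one acts as a causal contraction of $L^2$,

$$\hat e_M=\frac{k_M-k}{(1+\kappa k_M)(1+\kappa k)},\qquad\|e_M\|_t\le\|K_M-K\|_t.\tag{4}$$

Let $\mathcal E_M(t)=\sup_{s\le t}|X^M_s-X_s|_2$.

**Theorem 1.** *Assume $\mathcal H_1$–$\mathcal H_3$. There are $C,\delta_0>0$, depending only on $K,\kappa,\sigma,x_0$, such that the following hold for every $M\ge1$ and every cosine sum with $M$ terms.*

1. *If $L\|e_M\|_t\le(1-\rho)/2$, then $\mathcal E_M(t)\le C\|e_M\|_t$. For the RFF kernel, $\mathbf E\|e_M\|_t^2\le v^2t/M$.*
2. *$\mathcal E_M(CM)\ge\delta_0$.*

The proof is in Appendix D.1. The second claim is deterministic, so it also covers Markov chain sampling, importance sampling and positive quadrature rules.

### 2.3 Spectral analysis of the echo

We now define the power $\gamma(\tau,\omega)$ carried by the echo at lag $M\tau$ and frequency $\omega$. Put $A(\omega)=1+\kappa k(i\omega)$. For $\kappa=0$, set $\gamma(\tau,\omega)=v^2p(\omega)/2$. For $\kappa>0$, set

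$$j_{a,b}(\tau)=2\pi\kappa v\,p(\omega)\,\frac{\sqrt{ab}}{\tau}\,J_1\big(\sqrt{2\kappa va\tau}\big)J_1\big(\sqrt{2\kappa vb\tau}\big),$$

$$\gamma(\tau,\omega)=\frac1{2\pi\kappa^2}\int_0^\infty\!\!\int_0^\infty e^{-aA(\omega)-b\overline{A(\omega)}}\sum_{n\ge1}\frac{j_{a,b}^{*n}(\tau)}{n!}\,da\,db.\tag{5}$$

Here $J_1$ is the Bessel function, and convolution powers are taken in $\tau\ge0$.

**Proposition 1.** *Assume $\mathcal H_1$.*

1. *$\gamma$ is continuous and even in $\omega$, with $0\le\gamma\le v^2p/2$ and $\gamma(0,\cdot)=v^2p/(2|A|^4)$.*
2. *If $\kappa>0$, then $\int_0^\infty\gamma(\tau,\omega)d\tau=\Gamma(\omega):=vp(\omega)/(2\kappa|A(\omega)|^2)$.*
3. *For fixed $\tau$, $\gamma(\tau,\omega)=\frac{v^2}2p(\omega)\big(e^{-\kappa v\tau}+o(1)\big)$ as $|\omega|\to\infty$.*

Write $c(s,h)=\int\gamma(s,\omega)\cos(\omega h)d\omega$.

**Proposition 2.** *Assume $\mathcal H_1$. For the RFF kernel and every $\tau<\infty$, in $\mathbf P$-probability,*

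$$\sup_{0\le s\le\tau}\ \sup_{0\le h\le M\tau}\Big|\int_0^{Ms}e_M(u)e_M(u+h)\,du-\int_0^sc(s',h)\,ds'\Big|\longrightarrow0.\tag{6}$$

Both propositions are proved in Appendix B. The Bessel functions arise because the frequencies form a Poisson process on the scale $1/M$, and mean reversion couples neighbouring ones. In the language of scattering theory, (5) describes correlations of a one-channel scattering matrix with Poisson levels. Models of that kind are studied by Gorin et al. (1997) and Gorin and Seligman (2002).

### 2.4 The scaling limit

Extend $W$ to $\mathbb R$, and let $B^1,B^2$ be further independent two-sided Brownian motions. For an even integrable $f\ge0$, let

$$G[f]_t=\int\sqrt{f(\omega)}\,\big(\cos(\omega t)\,dB^1_\omega+\sin(\omega t)\,dB^2_\omega\big).$$

This is a stationary Gaussian process with spectral density $f$. Consider the equation

$$Y_t=x_0+G[f]_t+\int_{-\infty}^tr(t-s)\sigma(Y_s)\,dW_s,\qquad t\in\mathbb R,\tag{7}$$

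in the filtration generated by the whole of $B^1,B^2$ and the past increments of $W$. By $\mathcal H_3$, the right side is a contraction for the norm $\sup_t|\cdot|_2$. Thus (7) has a unique $L^2$-bounded solution $Y[f]$, and it is stationary. Put $\mathcal Q(f)=\mathbb E\,\sigma(Y[f]_0)^2$.

**Lemma 1.** *Under $\mathcal H_1$–$\mathcal H_3$, there is a unique continuous $q:[0,\infty)\to[0,\infty)$ such that*

$$q(\tau)=\mathcal Q(f_\tau),\qquad f_\tau(\omega)=\int_0^\tau\gamma(\tau-s,\omega)\,q(s)\,ds.\tag{8}$$

*It is strictly positive.*

The proof is in Appendix A.1. We write $Y^\tau=Y[f_\tau]$. In particular, $Y^0$ is the stationary solution of the true equation.

**Theorem 2.** *Assume $\mathcal H_1$–$\mathcal H_3$ and let $K_M$ be the RFF kernel. Let $t_M\to\infty$ with $t_M/M\to\tau\in[0,\infty)$, and fix $h_1,\dots,h_d\in\mathbb R$. Then*

$$\operatorname{Law}\Big(\big(X^M_{t_M+h_i},X_{t_M+h_i}\big)_{i\le d}\ \Big|\ \eta_1,\dots,\eta_M\Big)\longrightarrow\operatorname{Law}\Big(\big(Y^\tau_{h_i},Y^0_{h_i}\big)_{i\le d}\Big)$$

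*in the Wasserstein distance $\mathcal W_2$, in $\mathbf P$-probability. The limit of $\mathbb E|X^M_{t_M}-X_{t_M}|^2$ lies between $\int f_\tau$ and $(1-\rho^2)^{-1}\int f_\tau$, and is positive for every $\tau>0$.*

The proof is in Appendix C. Although the scheme is driven by a single Brownian motion, its limit contains a second, independent noise. That noise consists of old increments of $W$ returned by the echo. It changes the mean of $\sigma^2$, which in turn determines the later noise through (8).

### 2.5 The equilibrium of the scheme

**Theorem 3.** *Assume $\mathcal H_1$, $\mathcal H_2$ and $\kappa>0$.*

1. *Let $K_M$ be any cosine sum with $\theta:=L^2K_M(0)/(2\kappa)<1$. The scheme has a stationary solution $\bar X^M$, and*
$$\mathbb E|X^M_t-\bar X^M_t|^2\le\frac{\sigma(x_0)^2}{2\kappa^2(1-\sqrt\theta)^4}\,\frac Mt,\qquad\operatorname{Var}\bar X^M_0=\frac{K_M(0)}{2\kappa}\,\mathbb E\,\sigma(\bar X^M_0)^2.\tag{9}$$

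2. *Let $K_M$ be the RFF kernel and let $L^2v<2\kappa$. Then $\mathcal H_3$ holds, and $q(\tau)$ tends as $\tau\to\infty$ to the unique solution of $q_\infty=\mathcal Q(q_\infty\Gamma)$. Put $Y^\infty=Y[q_\infty\Gamma]$. The finite-dimensional distributions of $\bar X^M$, and those of $X^M_{t_M+\cdot}$ whenever $t_M/M\to\infty$, converge to those of $Y^\infty$ in the sense of Theorem 2. Moreover,*
$$\operatorname{Cov}(Y^\infty_0,Y^\infty_h)=\frac{q_\infty}{2\kappa}\,r(|h|),$$
*and $Y^\infty_0$ and $Y^0_0$ have different laws.*

The proof is in Appendix D.2. For constant $\sigma$, the stationary law of the RFF scheme is $\mathcal N(x_0,\sigma^2v/2\kappa)$ for every $M$ and every draw of the frequencies. The shape of the kernel has disappeared from it, and the true variance $\sigma^2\|r\|^2$ is strictly smaller. In this linear case, the variance and covariance formulas are the classical equipartition and fluctuation–dissipation relations (Kubo, 1966).

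## 3 The stationary fractional Brownian motion kernel

### 3.1 Spurious roughness

The centred S-fBM with parameters $(\nu^2,H,T)$ is the stationary Gaussian process with covariance

$$K(t)=v\big(1-|t/T|^{2H}\big)_+,\qquad v=\nu^2/2,\quad0<H<1/2.\tag{10}$$

This kernel satisfies $\mathcal H_1$ by Pólya's criterion.

**Corollary 1.** *Let $K$ be given by (10), assume $\mathcal H_2$ and $\mathcal H_3$, and let $0<\tau<\infty$. Put $\Lambda(\tau)=\int_0^\tau e^{-\kappa v(\tau-s)}q(s)ds>0$. As $h\to0$,*

$$\mathbb E|Y^0_h-Y^0_0|^2=O(|h|),\qquad\mathbb E|Y^\tau_h-Y^\tau_0|^2\sim v^2\Lambda(\tau)\,|h/T|^{2H}.$$

*If $\kappa=0$, then $G[f_\tau]$ is a centred S-fBM with parameters $(v^2\Lambda(\tau),H,T)$.*

The proof is in Appendix D.3. The kernel enters (1) as a convolution kernel and reappears in the limit as a covariance. Each $X^M$ is a semimartingale, so the roughness concerns the limit in which $M\to\infty$ before $h\to0$.

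### 3.2 Explicit examples

Let $\kappa=0$ and $\sigma(x)=\sigma_0+\sigma_1(x-x_0)$, the form used in the experiments of Zarhali and Langrené. Then

$$q(\tau)=\sigma_0^2+\sigma_1^2\operatorname{Var}Y_0^\tau,\qquad\operatorname{Var}Y^\tau_0=\|K\|^2q(\tau)+\frac{v^2}2\int_0^\tau q.$$

Solving gives

$$q(\tau)=\frac{\sigma_0^2}{1-\rho^2}\exp\Big(\frac{\sigma_1^2v^2\tau}{2(1-\rho^2)}\Big).$$

If $\sigma_1\ne0$, the limiting variance grows exponentially in $\tau$, although the true equation is stable.

If $\sigma_1=0$, it reaches twice the true stationary variance at

$$\tau_*=\frac{2\|K\|^2}{v^2}=\frac{16H^2\,T}{(1+2H)(1+4H)}.$$

This corresponds to $t\approx0.095\,MT$ for $H=0.1$, and to $t\approx0.0015\,MT$ for $H=0.01$.

### 3.3 A scheme that is accurate uniformly in time

**Proposition 3.** *Assume $\mathcal H_1$–$\mathcal H_3$ and that $K$ vanishes beyond $T$. Let $K_M$ be the RFF kernel, let $\tilde X^M$ solve (1) with kernel $K_M\mathbf 1_{[0,T]}$, and put $\epsilon_M=\|K_M-K\|_T$. Then $\mathbf E\epsilon_M^2\le v^2T/M$. There are $C,\epsilon_0>0$, independent of $M$, such that*

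$$\sup_{t\ge0}|\tilde X^M_t-X_t|_2\le C\epsilon_M\quad\text{whenever }\epsilon_M\le\epsilon_0.$$

The proof is in Appendix D.4. The truncation keeps the cost per step at $O(M)$. One stores the driving increments of the last $T$ units of time and removes each from the Fourier sums when it expires.

## 4 Conclusion and prospects

Under $\mathcal H_1$–$\mathcal H_3$, the number of features sets a time scale as well as an accuracy. Below that scale, the RFF scheme follows the true solution. On that scale, it follows the system (7)–(8). Beyond it, when $L^2K(0)<2\kappa$, it settles at an equilibrium whose bias does not vanish as $M$ grows.

We have not treated time discretization, nonlinear drifts, or reversion to a level other than $x_0$. Theorem 2 also uses the independence of the frequencies. Its proof needs only (6) and the bounds on $\gamma$, so other sampling rules could be handled by computing their echo spectrum.

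## Appendix A. Supporting results

Throughout the appendices, $C$ denotes a constant independent of $M$.

### A.1 Proof of Lemma 1

The Gaussian term in (7) is orthogonal to the stochastic integral. Itô's isometry and joint stationarity therefore give

$$\int(\sqrt f-\sqrt{f'})^2\le\big|Y[f]_t-Y[f']_t\big|_2^2\le\frac1{1-\rho^2}\int(\sqrt f-\sqrt{f'})^2.\tag{11}$$

In particular, $\mathcal Q$ is continuous for the $L^1$ norm. It is also positive. Indeed, $\mathcal Q(f)=0$ would give $Y[f]=x_0+G[f]$ and $\sigma(x_0+G[f]_0)=0$ almost surely, hence $\sigma(x_0)=0$.

For continuous $q\ge0$, let $f_\tau[q]$ be the integral in (8), and put $\mathcal Tq(\tau)=\mathcal Q(f_\tau[q])$. This function is continuous by Proposition 1. The triangle inequality in $L^2(\gamma(\tau-s,\omega)ds)$ gives

$$\int\big(\sqrt{f_\tau[q]}-\sqrt{f_\tau[q']}\big)^2d\omega\le\frac{v^2}2\int_0^\tau(\sqrt q-\sqrt{q'})^2.$$

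With (11), we obtain $(\sqrt{\mathcal Tq}-\sqrt{\mathcal Tq'})^2(\tau)\le C\int_0^\tau(\sqrt q-\sqrt{q'})^2$. Gronwall's lemma gives uniqueness.

The iterates $q_0=0$, $q_n=\mathcal Tq_{n-1}$ satisfy $(\sqrt{q_{n+1}}-\sqrt{q_n})^2(\tau)\le\mathcal Q(0)(C\tau)^n/n!$. They therefore converge locally uniformly to a solution. ∎

For later use, set $Y^{n,\tau}=Y[f_\tau[q_{n-1}]]$. Then $\mathbb E\sigma(Y^{n,\tau}_0)^2=q_n(\tau)$, and $Y_t^{n,\tau}\to Y_t^\tau$ in $L^2$ by (11).

### A.2 Two identities for cosine sums

The next lemma is the classical Gramian identity for all-pass systems (see Glover, 1984), written in our notation.

**Lemma 2.** *If $\kappa>0$, every cosine sum with $M$ terms satisfies*

$$\|r_M\|^2=\frac{K_M(0)}{2\kappa},\qquad\int_0^\infty t\,r_M(t)^2dt\le\frac M{2\kappa^2}.$$

*Proof.* Merge terms with equal $|\eta_m|$. Using a rotation block for each nonzero frequency and a scalar block for the zero frequency, write $K_M(t)=\xi^\top e^{t\Omega}\xi$. Here $\Omega$ is real and skew-symmetric of size $n\le2M$. Its eigenvalues are simple, and $\xi^\top$ annihilates none of its eigenvectors.

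Duhamel's formula gives $r_M(t)=\xi^\top e^{tB}\xi$, where $B=\Omega-\kappa\xi\xi^\top$. If $Bx=\lambda x$ with $x\neq0$, then $\operatorname{Re}\lambda\,|x|^2=-\kappa|\xi^\top x|^2$. This cannot vanish, since $x$ would then be an eigenvector of $\Omega$ annihilated by $\xi^\top$. Hence $e^{tB}$ decays exponentially.

Put $x(t)=e^{tB}\xi$ and $y(t)=e^{tB^\top}\xi$. Since $B+B^\top=-2\kappa\xi\xi^\top$, integrating the derivatives of $e^{tB}e^{tB^\top}$ and $e^{tB^\top}e^{tB}$ gives

$$\int_0^\infty xx^\top dt=\int_0^\infty yy^\top dt=\frac I{2\kappa}.$$

This proves the first identity. Since $r_M(s+t)=y(s)^\top x(t)$, we also have $\int t\,r_M^2\,dt=\iint r_M(s+t)^2\,ds\,dt=n/(4\kappa^2)$. ∎

### A.3 Local approximation

Let $I$ be $\mathbb R$ or an interval $[0,t^*]$. For a process $g$ on $I$, put $\varpi_g(\delta)=\sup_{|s-t|\le\delta}|g_s-g_t|_2$.

**Lemma 3.** *Assume $\mathcal H_1$–$\mathcal H_3$ and fix $b<\infty$. For each $\delta\in(0,1)$ there are an integer $N$, a continuous function $\Psi_\delta$ and a number $\epsilon(\delta)$, tending to zero with $\delta$, with the following property. Let $g$ be adapted with $\sup_I|g_t|_2\le b$, and let $Z$ be the $L^2$-bounded solution of*

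$$Z_t=x_0+g_t+\int_{I\cap(-\infty,t]}r(t-s)\sigma(Z_s)dW_s.$$

*Then, whenever $[t-N\delta,t]\subset I$,*

$$\Big|Z_t-\Psi_\delta\big((g_{t-j\delta},\,W_t-W_{t-j\delta})_{0\le j\le N}\big)\Big|_2\le\epsilon(\delta)+\frac{\varpi_g(\delta)}{1-\rho}.$$

*Proof.* By $\mathcal H_3$, both $|Z_t-x_0|_2$ and $|\sigma(Z_t)|_2$ are at most a constant $b'$ independent of $g$ and $I$. Consequently

$$\varpi_Z(\delta)\le\varpi_g(\delta)+b'\sup_{|h|\le\delta}\|r(\cdot+h)-r\|_{L^2(\mathbb R)}.$$

Let $r_j$ be the mean of $r$ on $((j-1)\delta,j\delta]$, for $1\le j\le J=\lceil\delta^{-2}\rceil$. Let $r^\delta$ be the corresponding step function, zero elsewhere. Then $\|r^\delta\|\le\|r\|$ and $\|r^\delta-r\|\to0$. Define $Z^0=x_0$ and

$$Z^{i+1}_t=x_0+g_t+\sum_{j=1}^Jr_j\,\sigma(Z^i_{t-j\delta})\,(W_{t-(j-1)\delta}-W_{t-j\delta}).$$

Let $d_i$ be the supremum of $|Z^i_t-Z_t|_2$ over those $t$ with $[t-iJ\delta,t]\subset I$. Then $d_0\le b'$, and Itô's isometry gives

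$$d_{i+1}\le\rho\,\big(d_i+\varpi_Z(\delta)\big)+b'\|r^\delta-r\|.$$

Take $i=\lceil1/\delta\rceil$ and $N=iJ$. The variable $Z^i_t$ is a fixed continuous function of the stated arguments, and the recursion gives the bound. ∎

## Appendix B. The echo: proofs of Propositions 1 and 2

### B.1 Properties of $\gamma$

Proposition 1 is immediate for $\kappa=0$, so let $\kappa>0$. We use $|J_1(x)|\le|x|/2$ and the Weber–Schafheitlin integral (Watson, 1944, §13.42)

$$\int_0^\infty J_1(2\sqrt{\alpha s})J_1(2\sqrt{\beta s})\frac{ds}s=\frac{\min(\alpha,\beta)}{\sqrt{\alpha\beta}}.$$

Since $\operatorname{Re}A-1=\pi\kappa vp$, these facts and the Cauchy–Schwarz inequality give

$$\sup|j_{a,b}|=j_{a,b}(0)=\pi\kappa^2v^2p\,ab,$$

$$\int j_{a,b}=2(\operatorname{Re}A-1)\min(a,b),\qquad\int|j_{a,b}|\le(\operatorname{Re}A-1)(a+b).$$

The series in (5) is bounded by $\sup|j_{a,b}|\exp\int|j_{a,b}|$. The integrand is therefore bounded by $\pi\kappa^2v^2p\,ab\,e^{-a-b}$. This proves continuity and $|\gamma|\le v^2p/2$. Exchanging $a$ and $b$ shows that $\gamma$ is real and even in $\omega$. Only $n=1$ contributes at $\tau=0$, which gives $\gamma(0,\cdot)$. Nonnegativity is proved at the end of B.3.

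For claim 2, Fubini's theorem and a split along $a=b$ give

$$2\pi\kappa^2\int_0^\infty\gamma\,d\tau=\iint e^{-aA-b\bar A}\big(e^{2(\operatorname{Re}A-1)\min(a,b)}-1\big)da\,db=\operatorname{Re}\frac1A-\frac1{|A|^2}=\frac{\pi\kappa vp}{|A|^2}.$$

For claim 3, note that $p\to0$ and $A\to1$ as $|\omega|\to\infty$. Where $p>0$, divide (5) by $p$. By dominated convergence, only $n=1$ survives. The limit follows from $\int_0^\infty e^{-a}\sqrt aJ_1(2\sqrt{ax})\,da=\sqrt x\,e^{-x}$ with $x=\kappa v\tau/2$, an identity obtained by integrating the power series.

### B.2 The mean spectrum

Fix an integer $w\ge1$, and put $z=w/M+i\omega$. Define

$$F_M(\omega)=\frac1{2\pi}|\hat e_M(z)|^2,\qquad F(\omega)=\int_0^\infty e^{-2ws}\gamma(s,\omega)\,ds.$$

We show that

$$\mathbf EF_M\to F\ \text{ in }L^1(\mathbb R),\qquad\sup_{M,\omega}\mathbf EF_M(\omega)^2<\infty.\tag{12}$$

We have $k_M(z)=\sum_m\varphi(\eta_m)$, where

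$$\varphi(\eta)=\frac v{2M}\Big(\frac1{z-i\eta}+\frac1{z+i\eta}\Big),\qquad\operatorname{Re}\varphi\ge0,\quad|\varphi|\le v/w,\quad M\mathbf E\varphi=k(z).$$

Writing $P_\epsilon$ for the Poisson kernel,

$$\mathbf E|k_M(z)-k(z)|^2\le M\mathbf E|\varphi|^2\le\frac{\pi v^2}w\,(P_{w/M}*p)(\omega).$$

The right side is bounded and converges in $L^1$. A sum of independent, centred, uniformly bounded variables with bounded total variance has bounded fourth moment. Since $|\hat e_M|\le|k_M-k|$, the second part of (12) follows, and for the first it suffices to prove pointwise convergence. By symmetry, take $\omega>0$.

The variable $|\eta_1|$ has density $2p$ on $(0,\infty)$. At $\eta=\omega-x/M>0$, we have $|\varphi|\le v/|w+ix|$, and $\varphi\to v/(2(w+ix))$ for fixed $x$. Thus, for continuous $\chi$ with $|\chi(y)|\le C|y|^2$ on $\operatorname{Re}y\ge0$, dominated convergence gives

$$M\,\mathbf E\chi(\varphi)\longrightarrow2p(\omega)\int_{\mathbb R}\chi\Big(\frac v{2(w+ix)}\Big)dx.\tag{13}$$

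If $\kappa=0$, the choice $\chi(y)=|y|^2$ gives $\mathbf EF_M\to v^2p/(4w)=F$.

If $\kappa>0$, fix $a,b\ge0$ and put $\chi_a(y)=e^{-\kappa ay}-1+\kappa ay$. Apply (13) to

$$\chi(y)=e^{-\kappa(ay+b\bar y)}-1+\kappa(ay+b\bar y)=\chi_a(y)+\overline{\chi_b(y)}+(1-e^{-\kappa ay})(1-e^{-\kappa b\bar y}).$$

The function $x\mapsto\chi_a(v/(2(w+ix)))$ is holomorphic in the lower half-plane and is $O(|x|^{-2})$ there. The first two terms therefore integrate to zero. For the third, integration of the power series gives

$$1-e^{-\alpha/\zeta}=\int_0^\infty e^{-\zeta s}\sqrt{\alpha/s}\,J_1(2\sqrt{\alpha s})\,ds,\qquad\operatorname{Re}\zeta>0.$$

By Plancherel's theorem, the limit in (13) is the Laplace transform $\hat j_{a,b}(2w)$. Independence of the frequencies now yields

$$\mathbf E\,e^{-a(1+\kappa k_M(z))-b(1+\kappa\overline{k_M(z)})}\longrightarrow e^{-aA-b\bar A+\hat j_{a,b}(2w)}.$$

The left side is bounded in modulus by $e^{-a-b}$. Integrating in $a$ with $b=0$ gives $\mathbf E(1+\kappa k_M)^{-1}\to1/A$. Integrating in both variables gives the limit of $\mathbf E|1+\kappa k_M|^{-2}$. Since $\kappa\hat e_M=(1+\kappa k)^{-1}-(1+\kappa k_M)^{-1}$, we conclude that

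$$\mathbf EF_M\longrightarrow\frac1{2\pi\kappa^2}\iint e^{-aA-b\bar A}\big(e^{\hat j_{a,b}(2w)}-1\big)\,da\,db=F.$$

### B.3 Concentration

Let $F_M^R=\min(F_M,R^2)\mathbf 1_{[-R,R]}$. By (12), $\limsup_M\mathbf E\int|F_M-F^R_M|$ tends to zero as $R\to\infty$.

Fix $R$. The map $y\mapsto y/(1+\kappa y)$ is 1-Lipschitz on $\operatorname{Re}y\ge0$, so $F^R_M(\omega)$ is a Lipschitz function of $k_M(z)$, uniformly in $M$ and $\omega$. Moreover, for $M\ge2$,

$$\sup_\eta\int_{-R}^R|\varphi(\eta)|\,d\omega\le\frac vM\int_{-R}^R\frac{d\omega}{|w/M+i\omega|}\le\frac{C\log M}M.$$

Changing one frequency therefore changes $\Xi_M(h)=\int F^R_M\cos(\omega h)d\omega$ by at most $d_M=C\log M/M$. McDiarmid's (1989) inequality gives

$$\mathbf P\big(|\Xi_M(h)-\mathbf E\Xi_M(h)|>\epsilon\big)\le2\exp\big(-2\epsilon^2/(Md_M^2)\big).$$

Since $\Xi_M$ is $R^4$-Lipschitz in $h$, a union bound over $O(M)$ points controls all $h\in[0,M\tau]$. Letting $R\to\infty$ and using (12), we find that

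$$\sup_{0\le h\le M\tau}\Big|\int(F_M-F)\cos(\omega h)\,d\omega\Big|\to0\quad\text{in probability}.\tag{14}$$

For a weight $\psi$, define the seminorm

$$D_M(\psi)=\sup_{0\le h\le M\tau}\Big|\int_0^\infty\psi(u/M)e_M(u)e_M(u+h)\,du-\int_0^\infty\psi(s)c(s,h)\,ds\Big|.$$

For $\psi(s)=e^{-2ws}$, Plancherel's theorem identifies the first integral as $e^{wh/M}\int F_M\cos(\omega h)d\omega$. The Riemann–Lebesgue lemma shows that $(e^{wh/M}-1)\int F\cos(\omega h)d\omega\to0$ uniformly on $[0,M\tau]$. Hence (14) gives $D_M(e^{-2w\cdot})\to0$ in probability.

Every subsequence has a further subsequence along which this holds almost surely, for all positive integers $w$ and $\tau$. It suffices to prove (6) along it.

Let $m_M(ds)=Me_M(Ms)^2ds$. Taking $h=0$ shows that the image of $e^{-2s}m_M(ds)$ under $s\mapsto e^{-2s}$ has convergent moments. It therefore converges weakly on $[0,1]$ to the image of $e^{-2s}c(s,0)ds$, which has a bounded density. By Cauchy–Schwarz,

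$$D_M(\psi)\le e^\tau\Big(\int\psi^2e^{2s}dm_M\Big)^{1/2}\Big(\int e^{-2s}dm_M\Big)^{1/2}+\frac{v^2}2\int|\psi|.$$

For $\psi(s)=e^{-2s}g(e^{-2s})$, with $g$ piecewise continuous on $[0,1]$, this gives $\limsup D_M(\psi)\le C\|g\|_{L^2(0,1)}$. The limit is zero for polynomial $g$, and hence, by density, for all such $g$. In particular, $D_M(\mathbf 1_{[0,s]})\to0$ for each $s$.

Uniformity in $s\le\tau$ follows on a fine grid $(s_i)$. Indeed, for $s\in[s_i,s_{i+1}]$,

$$D_M(\mathbf 1_{[s_i,s]})\le m_M([s_i,s_{i+1}])^{1/2}\,m_M([0,2\tau])^{1/2}+\frac{v^2}2(s_{i+1}-s_i).$$

This proves Proposition 2.

Finally, by (6), $h\mapsto\int_{s_1}^{s_2}c(s,h)ds$ is the limit of the autocorrelations of $e_M\mathbf 1_{[Ms_1,Ms_2]}$. It is thus positive definite, so $\int_{s_1}^{s_2}\gamma(s,\cdot)ds\ge0$ almost everywhere. Continuity gives $\gamma\ge0$, which completes Proposition 1. ∎

## Appendix C. Proof of Theorem 2

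By passing to subsequences, we may assume that the kernels are deterministic and satisfy (6) for every $\tau$. In Steps 1–4, $\tau$ is an arbitrary finite horizon, and all statements also apply along subsequences.

**Step 1: consequences of (6).** Taking $h=0$ gives

$$\sup_M\|e_M\|_{M\tau}<\infty,\qquad\sup_{t\le M\tau}\int_t^{t+1}e_M^2\to0.\tag{15}$$

Expanding the square and using $\gamma\le v^2p/2$ gives, uniformly in $0\le h\le1$,

$$\int_{-\infty}^{M\tau}\big(e_M(u+h)-e_M(u)\big)^2du\le\tau v\,\big(v-K(h)\big)+o(1).\tag{16}$$

For continuous $a$, uniform approximation by step functions gives, uniformly in $t,h\in[0,M\tau]$,

$$\int_0^te_M(u)e_M(u+h)\,a\Big(\frac{t-u}M\Big)du=\int_0^{t/M}c(s,h)\,a\Big(\frac tM-s\Big)ds+o(1).\tag{17}$$

Also, $\int_0^\tau|c(s,h)|ds\to0$ as $h\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence.

**Step 2: iteration on the echo.** Suppressing $M$ from the notation, put $U^0=0$ and define

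$$G^n=e_M\star U^{n-1},\qquad Z^n=x_0+G^n+r\star\sigma(Z^n),\qquad U^n=\sigma(Z^n).$$

Call a family of processes *regular* if its squares are uniformly integrable over $M$ and $t\le M\tau$. Regularity is preserved by sums, Lipschitz maps and uniform $L^2$ limits. It is also preserved by $U\mapsto g_M\star U$ when $\|g_M\|_{M\tau}$ is bounded. To see this, split $U$ into a bounded part and a part that is uniformly small in $L^2$. The integral of the bounded part is bounded in $L^4$ by the Burkholder–Davis–Gundy inequality.

The Picard iteration defining $Z^n$ from $G^n$ contracts with constant $\rho$. By induction, $G^n$, $Z^n$ and $U^n$ are therefore regular for each $n$.

Let $\mathcal N(Z)=\sup_{t\le M\tau}e^{-wt/M}|Z_t|_2$ and $\beta_M^2=\int_0^{M\tau}e^{-2wu/M}e_M(u)^2du$. For $n\ge2$,

$$(1-\rho)\,\mathcal N(Z^{n+1}-Z^n)\le L\beta_M\,\mathcal N(Z^n-Z^{n-1}).$$

By (6), $\limsup\beta_M^2\le v^2/(4w)$. Choose $w$ so that $L\beta_M\le(1-\rho)/2$ for large $M$. Then $Z^n$ converges as $n\to\infty$ to the unique solution of $Z=x_0+r_M\star\sigma(Z)$, which is $X^M$. For large $M$,

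$$\sup_{t\le M\tau}|Z^n_t-X^M_t|_2\le C2^{-n}.\tag{18}$$

In particular, $X^M$ is regular.

We now prove two statements by induction on $n$.

**(L$_n$)** If deterministic functions $\phi_M$ on $[0,M\tau]$ satisfy $\sup_M\int|\phi_M|<\infty$ and $\sup_t\int_t^{t+1}|\phi_M|\to0$, then

$$\mathbb E\Big|\int\phi_M(t)\big[(U^n_t)^2-q_n(t/M)\big]dt\Big|\to0.$$

**(C$_n$)** Suppose that $t_M\to\infty$, $t'_M-t_M\to\infty$, $t_M/M\to s$ and $t'_M/M\to s'<\infty$. Then $(Z^n,X)_{t_M+\cdot}$ and $(Z^n,X)_{t'_M+\cdot}$ converge jointly, in finite-dimensional distributions, to independent copies of $(Y^{n,s},Y^0)$ and $(Y^{n,s'},Y^0)$.

Statement (L$_0$) is trivial.

**Step 3: (L$_{n-1}$) implies (C$_n$).** Consider finitely many values of $G^n$ and increments of $W$, at fixed offsets from $t_M$ or $t'_M$. They form the terminal value of a vector of stochastic integrals against $W$.

For $h\ge0$, the bracket associated with $G^n_t$ and $G^n_{t+h}$ is

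$$\int_0^te_M(t-u)\,e_M(t+h-u)\,(U^{n-1}_u)^2\,du.$$

By (15) and Cauchy–Schwarz, the deterministic factor is an admissible weight in (L$_{n-1}$). We may thus replace $(U^{n-1}_u)^2$ by $q_{n-1}(u/M)$ and apply (17). This gives the following limits in probability.

- For two times near $t_M$, the bracket tends to $\int f_s[q_{n-1}](\omega)\cos(\omega h)d\omega$. The same holds near $t'_M$, with $s'$ in place of $s$.
- For one time near $t_M$ and one near $t'_M$, we have $h\to\infty$, and the bracket tends to zero.

The bracket of a value of $G^n$ with an increment of $W$ also tends to zero. Its $L^1$ norm is at most $C\int|e_M|$ over an interval of fixed length, and (15) applies.

If the terminal brackets of continuous martingales started at zero converge in probability to a deterministic matrix, their terminal values converge to the centred Gaussian law with that covariance. This follows from the Dambis–Dubins–Schwarz theorem and the Cramér–Wold device. Hence, near $t_M$, the process $G^n$ and the increments of $W$ converge to $G[f_s[q_{n-1}]]$ and the increments of an independent Brownian motion. The same holds near $t'_M$, and the two limits are independent.

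By (16), $\limsup_M\varpi_{G^n}(\delta)\to0$ as $\delta\to0$. Apply Lemma 3, with the same $\Psi_\delta$, to $Z^n$, $X$, $Y^{n,s}$, $Y^{n,s'}$ and $Y^0$. For fixed $\delta$, the approximations converge jointly in law by the continuous mapping theorem. Letting $\delta\to0$ proves (C$_n$).

**Step 4: (C$_n$) implies (L$_n$).** For $b>0$, put $q^b_n(s)=\mathbb E\min(\sigma(Y^{n,s}_0)^2,b)$. This function is continuous by (11). By Dini's theorem, it tends to $q_n$ uniformly on $[0,\tau]$ as $b\to\infty$. Since $U^n$ is regular, it suffices to treat the bounded process

$$\zeta_t=\min\big((U^n_t)^2,b\big)-q^b_n(t/M).$$

Define

$$\alpha(\ell)=\limsup_M\ \sup\big\{|\mathbb E\zeta_t\zeta_{t'}|:\ t\ge\ell,\ t+\ell\le t'\le M\tau\big\}.$$

Then $\alpha(\ell)\to0$ as $\ell\to\infty$. Otherwise we could extract times satisfying the hypotheses of (C$_n$) along which $\mathbb E\zeta_t\zeta_{t'}$ stays away from zero. But (C$_n$) gives independent centred limits for these bounded variables.

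For fixed $\ell$, the pairs with $|t-t'|<\ell$ or $\min(t,t')<\ell$ have vanishing mass under $|\phi_M(t)\phi_M(t')|\,dt\,dt'$. Hence $\limsup_M\mathbb E|\int\phi_M\zeta\,dt|^2\le C\alpha(\ell)$ for every $\ell$. This proves (L$_n$).

**Step 5: conclusion.** Take $t_M$ as in the theorem, and apply (C$_n$) with $t'_M=t_M+M$. Let $n\to\infty$, using (18) on a larger horizon and $Y^{n,\tau}\to Y^\tau$. This gives convergence in law, and regularity upgrades it to convergence in $\mathcal W_2$.

The bounds on the limiting error are (11) with $f'=0$. Finally, $\int f_\tau>0$ for $\tau>0$, because $q>0$ and $\gamma$ is continuous and nonnegative with $\gamma(0,\cdot)\not\equiv0$. ∎

## Appendix D. Remaining proofs

### D.1 Proof of Theorem 1

We use the decomposition

$$X^M-X=e_M\star\sigma(X^M)+r\star\big(\sigma(X^M)-\sigma(X)\big).\tag{19}$$

By (3), $|\sigma(X_s)|_2\le|\sigma(x_0)|/(1-\rho)$. Therefore

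$$(1-\rho)\,\mathcal E_M(t)\le\|e_M\|_t\Big(\frac{|\sigma(x_0)|}{1-\rho}+L\,\mathcal E_M(t)\Big).\tag{20}$$

Together with (4) and $\mathbf E(K_M(t)-K(t))^2\le v^2/M$, this proves claim 1.

For claim 2, first let $\kappa>0$. On the imaginary axis, put $S=1-2\kappa\hat r=(1-\kappa k)/(1+\kappa k)$, and define $S_M$ likewise. We have $|S|<1$ wherever $p>0$. In contrast, $|S_M|=1$ almost everywhere, because $k_M(i\omega)$ is purely imaginary. Plancherel's theorem gives

$$\|e_M\|^2\ge\frac1{8\pi\kappa^2}\int(1-|S|)^2d\omega=:4d^2>0.$$

By Lemma 2, there is $C_0$ depending only on $K$ and $\kappa$ such that, for $t\ge C_0M$,

$$\|e_M\|_t\ge2d-\sqrt{M/(2\kappa^2t)}-\|r\|_{L^2(t,\infty)}\ge d.$$

If $\kappa=0$, then $e_M=K_M-K$. A bound of the same form follows from (4) and the case $\kappa=1$.

Next, $\Delta(t)=|X_t-Y^0_t|_2^2$ is bounded and satisfies $\Delta(t)\le\mathcal Q(0)\int_t^\infty r^2+L^2(r^2*\Delta)(t)$. Thus $\limsup\Delta\le\rho^2\limsup\Delta$, and $\Delta\to0$. Since $\mathcal Q(0)>0$, there are $b,s_0>0$ such that $|\sigma(X_s)|_2\ge2b$ for $s\ge s_0$.

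Take $t=C_0M+s_0$. Either $L\mathcal E_M(t)>b$, or $|\sigma(X^M_s)|_2\ge b$ on $[s_0,t]$. In the second case, (19) gives $(1+\rho)\mathcal E_M(t)\ge bd$. This proves claim 2. ∎

### D.2 Proof of Theorem 3

*Claim 1.* By Lemma 2, $L^2\|r_M\|^2=\theta<1$. Hence

$$\bar X^M_t=x_0+\int_{-\infty}^tr_M(t-s)\sigma(\bar X^M_s)dW_s$$

has a unique $L^2$-bounded solution, which is stationary. Itô's isometry gives the variance identity. It also gives $\bar q:=\mathbb E\sigma(\bar X^M_0)^2\le\sigma(x_0)^2/(1-\sqrt\theta)^2$.

The function $\Delta(t)=|X^M_t-\bar X^M_t|_2^2$ satisfies

$$\Delta(t)\le\bar q\int_t^\infty r_M^2+L^2(r_M^2*\Delta)(t).$$

In particular, $L^2\sup\Delta\le\bar q\theta/(1-\theta)$. Multiply the inequality by $t$, write $t=(t-s)+s$ in the convolution, and use Lemma 2:

$$t\Delta(t)\le\frac M{2\kappa^2}\big(\bar q+L^2\sup\Delta\big)+\theta\sup_{s\le t}s\Delta(s).$$

Thus $t\Delta(t)\le\bar qM/(2\kappa^2(1-\theta)^2)$, which implies (9).

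*Claim 2.* Direct calculation gives

$$\Gamma(\omega)+\frac{|\hat r(i\omega)|^2}{2\pi}=\frac{\operatorname{Re}\hat r(i\omega)}{2\pi\kappa}.$$

Both sides are integrable. Fourier inversion for the continuous function $r(|\cdot|)$ yields

$$\int\Gamma(\omega)\cos(\omega h)\,d\omega+\int_0^\infty r(u)r(u+|h|)\,du=\frac{r(|h|)}{2\kappa}.\tag{21}$$

At $h=0$, this reads $\int\Gamma+\|r\|^2=v/(2\kappa)$. So $\|r\|^2<v/(2\kappa)$, and $\mathcal H_3$ holds. Moreover, $L^2\int\Gamma=\theta-\rho^2<1-\rho^2$. By (11), the map $x\mapsto\mathcal Q(x^2\Gamma)^{1/2}$ is therefore a contraction of $[0,\infty)$. This defines $q_\infty$ uniquely.

Fix $h_1,\dots,h_d$. Let $\mu_M$ and $\mu^\tau$ be the laws of $\bar X^M$ and $Y^\tau$ at these times. By (9), stationarity and Theorem 2,

$$\mathcal W_2(\mu_M,\mu^\tau)\le C\tau^{-1/2}+o_{\mathbf P}(1).\tag{22}$$

Hence $(\mu^\tau)$ is Cauchy as $\tau\to\infty$, and $q(\tau)$ has a finite limit $q_*$. Proposition 1 and dominated convergence give $f_\tau\to q_*\Gamma$ in $L^1$. By (11), $q_*=q_\infty$ and $Y^\tau_t\to Y^\infty_t$ in $L^2$.

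Letting $\tau\to\infty$ in (22) proves convergence for $\bar X^M$. The bound (9) transfers it to $X^M_{t_M+\cdot}$. The covariance formula follows from (7) and (21).

Finally, the ratio $\operatorname{Var}Y_0/\mathbb E\sigma(Y_0)^2$ equals $v/(2\kappa)$ for $Y^\infty$ and $\|r\|^2$ for $Y^0$. The two laws therefore differ. ∎

### D.3 Proof of Corollary 1

The kernel (10) is monotone on $[0,\infty)$, so integration by parts gives $|\hat r(i\omega)|\le|k(i\omega)|\le2v/|\omega|$. The increment of the stochastic integral in (7) thus has variance

$$\frac{q(\tau)}\pi\int|\hat r(i\omega)|^2(1-\cos\omega h)\,d\omega=O(|h|).$$

This also applies at $\tau=0$. The Gaussian increment is orthogonal to it and has variance $2\int f_\tau(1-\cos\omega h)d\omega$.

By Proposition 1 and dominated convergence, $f_\tau(\omega)=\frac{v^2}2p(\omega)(\Lambda(\tau)+o(1))$ as $|\omega|\to\infty$. Bounded frequencies contribute $O(h^2)$, while $\int p(1-\cos\omega h)d\omega=|h/T|^{2H}$ for $|h|\le T$. The asymptotic formula follows because $2H<1$.

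If $\kappa=0$, then $f_\tau=\frac{v^2}2\Lambda(\tau)p$ exactly. The covariance of $G[f_\tau]$ is then $\frac{v^2\Lambda(\tau)}2(1-|h/T|^{2H})_+$. ∎

### D.4 Proof of Proposition 3

The moment bound follows from $\mathbf E(K_M(t)-K(t))^2\le v^2/M$. Let $\tilde k_M$ and $\tilde r_M$ correspond to the truncated kernel. On $\operatorname{Re}z\ge0$, we have $|\tilde k_M-k|\le\sqrt T\epsilon_M$. If $\kappa\sqrt T\epsilon_M\le1/2$, it follows that $|1+\kappa\tilde k_M|\ge1/2$.

The identity in (4) and Plancherel's theorem then give $\|\tilde r_M-r\|\le2\epsilon_M$. Inequality (20), with $\tilde r_M-r$ in place of $e_M$, gives the claim for all $t$ once $\epsilon_M$ is small enough. ∎
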